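\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Learning the transformation from the marginals:\\ a cube-root threshold for semiparametric\\ discrete data regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semiparametric regression for counts and rounded data is much simpler when the unknown transformation is inferred from marginal distributions and then held fixed. The Bayesian bootstrap sampler of Kowal and Wu and the rank-based inverse normal transformation both work this way. We study when this strategy reproduces the posterior that knows the transformation up to location and scale. The setting is a latent Gaussian linear model with $n$ observations and $n^a\le p\le n^{1-a}$ covariates that satisfy the Hanson--Wright inequality. The response may be any monotone function of the latent data whose range splits into three groups of non-vanishing probability. For most coefficient directions, the two posteriors for the direction differ in \emph{total variation} by at most $(n/p^3)^{1/2}+(p/n)^{1/2}$, up to logarithms. The threshold $p\asymp n^{1/3}$ is sharp. For bounded counts and iid bounded, skewed covariates, we derive the limit law of this distance when $n/p^3$ converges. With four or more categories and almost any cutpoints, the distance tends to one when $n/p^3\to\infty$. For continuous responses and the same covariates, \emph{every} rule that attaches data-independent scores to the ranks fails below the threshold. A fixed number of refits that use the paired data removes it.
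\end{abstract}

\section{Introduction}
Zero-inflation, heaping and bounded support can all be described by passing a latent Gaussian regression through an unknown monotone map. The price is a nuisance parameter of unbounded dimension. Kowal and Wu (2021) proposed to infer this map from the marginal distributions of the data, without reference to the fitted regression, and then to sample the coefficients as if the map were known. This paper asks whether anything is lost by doing so. Under conditions given below, we provide (i) a total variation bound between this two-stage posterior and the posterior with known transformation, (ii) the exact phase transition at $p\asymp n^{1/3}$ for bounded counts, (iii) a converse for all data-independent rank scores of a continuous response, and (iv) a modified sampler that works below the threshold.

Let $\{(x_i,y_i)\}_{i=1}^n$ be independent and identically distributed (iid) with $x_i\in\R^p$ and
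\begin{equation}\label{model}
y_i=G(z_i),\qquad z_i=\theta_0+x_i'\theta+\sigma\epsilon_i,
\end{equation}
where $\epsilon_i\sim N(0,1)$ is independent of $x_i$ and $G$ is unknown and nondecreasing. The closure $I_i$ of the interval $G^{-1}(y_i)$ is the \emph{cell} of observation $i$.

\begin{example}
For counts, $G=h\circ g^{-1}$ combines a rounding operator $h$ with a transformation $g$. Zero-inflation and censoring produce half-infinite cells, and heaping produces cells of uneven width.
\end{example}
\begin{example}
For continuous data, $G$ is strictly increasing and $I_i=\{z_i\}$. Semicontinuous data have cells of both kinds.
\end{example}

The two-stage strategy rests on the identity $F_Y(j)=F_Z(c_j)$, which links the marginal distribution functions of $y$ and $z$ at the cutpoint $c_j=\sup\{t:G(t)\le j\}$. Since $F_Z$ depends on $\theta$, it is replaced by a reference distribution $F$. Kowal and Wu (2021) use the prior predictive distribution of $z$, and the inverse normal transformation uses $\Phi$. For fixed $p$, the sampled cutpoints then converge to $F^{-1}\{F_Z(c_j)\}$. Unless these limits are an affine image of the $c_j$, the second stage fits a misspecified model, even though \eqref{model} is correct.

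More covariates repair this in two ways. For most $\theta$, the standardized $F_Z$ is within about $1/p$ of $\Phi$, so the transformation is distorted by about $1/p$. In addition, only a fraction $p^{-1/2}$ of such a distortion reaches the direction of the fitted coefficients, and the remainder is absorbed by location, scale and residuals. The resulting shift $p^{-3/2}$ competes with the posterior standard deviation $n^{-1/2}$. We show that this comparison governs the entire posterior for the direction, with $p$ nearly as large as $n$ and no condition on the number or the widths of the cells beyond a nondegeneracy assumption.

Section~\ref{sec-rel} discusses earlier work. Section~\ref{sec-marg} describes the sampler and the assumptions, Section~\ref{sec-post} states the results, and Section~\ref{sec-con} concludes. All proofs are in Appendix~\ref{sec-proofs}.

\section{Related work}\label{sec-rel}
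Transformed and rounded Gaussian regression was developed by Kowal and Canale (2020). Kowal and Wu (2021) introduced the Bayesian bootstrap sampler and argued that the part of the likelihood it omits is asymptotically negligible. Kowal and Wu (2023) treated continuous data. They also added an intercept and a scale to the second stage and allowed a preliminary fit to replace the prior in $F$; we use both ideas. The theory in these papers concerns consistency with a fixed number of coefficients. Klein and Smith (2019) use a related marginal calibration for regression copulas. The merits of the inverse normal transformation have long been debated in genetics (Beasley et al., 2009; McCaw et al., 2020).

In fixed dimension, efficient inference that uses the pairing of $x$ and $y$ is studied by Bickel and Ritov (1997), Li et al.\ (2022) and Hoff and Basu (2026). Normal scores are efficient in the bivariate Gaussian copula model (Klaassen and Wellner, 1997), and the coefficient direction is robust to a wrong link when the covariates have linear conditional means (Li and Duan, 1989). In growing dimension, Cai and Zhang (2018), Bellec (2022) and Sawaya et al.\ (2024) obtain rates and limit laws under Gaussian or Gaussian copula designs. For those designs the latent marginal is exactly normal, so the distortion studied here is absent.

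Most projections of a high-dimensional vector are nearly normal (Sudakov, 1978; Diaconis and Freedman, 1984), and the rate $1/p$ is known under several conditions (Klartag and Sodin, 2012; Bobkov et al., 2020; Hu, 2026). Conditional means given most projections are nearly linear (Hall and Li, 1993; Steinberger and Leeb, 2018). Our Lemma~\ref{lem-proj} is a tail-weighted version of these two facts, proved by the two-copy method of that literature. Our contribution is their consequence for the two-stage posterior, together with the matching converses.

\section{Marginal distributions to infer the transformation}\label{sec-marg}
For an interval $I=[u,v]$, let
\[
\ell_I(\eta,s)=\log\{\Phi(sv-\eta)-\Phi(su-\eta)\},
\]
with $\ell_I(\eta,s)=\log\{s\phi(su-\eta)\}$ if $u=v$. Given cells $I_1,\dots,I_n$, the flat-prior posterior for $\vt=(\beta,\mu,s)\in\R^p\times\R\times(0,\infty)$ is
\begin{equation}\label{post}
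\Pi(d\vt\mid I)\propto\exp\Big\{\sum_{i=1}^n\ell_{I_i}(\mu+x_i'\beta,s)\Big\}\,d\vt .
\end{equation}
Here $s=1/\sigma$, $\beta=\theta/\sigma$ and $\mu=\theta_0/\sigma$. With the true cells, \eqref{post} is the \emph{oracle posterior}. Algorithm~\ref{alg} substitutes cells computed from the marginals.

\begin{algorithm}[h]
\begin{enumerate}
\item Draw $(\alpha_1,\dots,\alpha_n)\sim\mbox{Dirichlet}(1,\dots,1)$ and set $\tilde F_Y(j)=\iota_n\sum_i\alpha_i\I\{y_i\le j\}$, where $\iota_n=1$ or $\iota_n=n/(n+1)$.
\item Set $\tilde I_i=[F^{-1}\{\tilde F_Y(y_i-)\},\,F^{-1}\{\tilde F_Y(y_i)\}]$.
\item Draw $\vt^*\sim\Pi(\cdot\mid\tilde I)$.
\end{enumerate}
\caption{Two-stage sampler with reference distribution $F$.}\label{alg}
\end{algorithm}

We consider $F=\Phi$ and the choice of Kowal and Wu (2021) under the unit-information $g$-prior,
\begin{equation}\label{kw}
F(t)=\sum_{i=1}^n\alpha_i^x\,\Phi\{t/(1+nh_{ii})^{1/2}\},
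\end{equation}
where the $h_{ii}$ are the leverages of the design with intercept and $\alpha^x$ is an independent $\mbox{Dirichlet}(1,\dots,1)$ vector. Their interpolation between observed values is omitted. The results also hold when the weights are replaced by $1/n$. For continuous data with $\iota_n=n/(n+1)$, each cell may be replaced by its right endpoint, which covers the usual inverse normal transformation.

The law of $\beta$ under \eqref{post} is unchanged by an increasing affine map of the cells, and it is equivariant under affine maps of $x$. We may therefore write $x=\E x+Rw$ with $R$ invertible and $\Cov(w)$ the identity, and standardize:
\begin{equation}\label{std}
z=\rho S+\tau\epsilon,\qquad S=\omega'w,\qquad\|\omega\|=1,\qquad\rho^2+\tau^2=1 .
\end{equation}
None of $R$, $\rho$ and $\omega$ is known to the sampler. The law of $w$, the direction $\omega$ and the map $G$ may vary with $n$, subject to the following conditions with fixed positive constants $a,c_0,\pi_0$.
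\begin{itemize}
\item[(A1)] $n^a\le p\le n^{1-a}$, and $\rho\in(0,1)$ is fixed.
\item[(A2)] For every symmetric $Q$ and $t>0$,
\[
\Pr(|w'Qw-\mathrm{tr}\,Q|>t)\le2\exp\{-c_0\min(t^2/\|Q\|_F^2,\ t/\|Q\|)\}.
\]
\item[(A3)] For some $j_1<j_2$, the events $\{y\le j_1\}$, $\{j_1<y\le j_2\}$ and $\{y>j_2\}$ each have probability at least $\pi_0$.
\end{itemize}
Condition (A2) is the Hanson--Wright inequality. It holds for independent sub-Gaussian coordinates, including binary ones (Rudelson and Vershynin, 2013), and for dependent vectors with the convex concentration property (Adamczak, 2015). Condition (A3) identifies the scale $s$.

Let $D_n$ be the total variation distance between the laws of $\beta/\|\beta\|$ under $\Pi(\cdot\mid\tilde I)$ and $\Pi(\cdot\mid I)$, with $D_n=1$ if either is improper. It bounds the error in every posterior probability about the signs, ratios and ordering of the coefficients. We write $X_n\prec Y_n$ if $\Pr\{|X_n|\le(\log n)^CY_n\}\to1$ for some constant $C$. Probabilities refer to the data and the bootstrap weights.

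\section{Posterior inference for the coefficient direction}\label{sec-post}
\subsection{Agreement with the oracle posterior}
\begin{theorem}\label{thm-main}
Suppose (A1) and (A2) hold. There are subsets $\Omega_n$ of the unit sphere, depending only on $n$ and the law of $w$, whose uniform measure tends to one, such that the following holds. For all $\omega\in\Omega_n$ and all $G$ satisfying (A3), Algorithm~\ref{alg} with $F=\Phi$ or \eqref{kw} satisfies
\begin{equation}\label{rate}
D_n\prec(n/p^3)^{1/2}+(p/n)^{1/2}.
\end{equation}
The same bound holds for the total variation distance between the law of $\beta^*/(1+h_1)$ and the oracle law of $\beta$, for a scalar $h_1\prec p^{-1}+n^{-1/2}$ that depends on the data, the weights and the true parameters.
\end{theorem}
The uniform measure is the law of $\omega$ under a $g$-prior built from the population covariance. The theorem allows infinitely many categories and any tail behavior of $y$. Its proof compares the two posteriors directly through a logarithmic Sobolev inequality, so neither needs to be close to a Gaussian.

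The agreement extends to prediction. The predictive distribution function at a new $x$ is the posterior mean of $\Phi(sc_j-\mu-x'\beta)$. The oracle uses the true cutpoints, and the sampler uses $F^{-1}\{\tilde F_Y(j)\}$.
\begin{corollary}\label{cor-pred}
In the setting of Theorem~\ref{thm-main} with $p\ge n^{1/3}$, the Kolmogorov distance between the two predictive distributions at an independent draw of $x$ is $\prec p^{-1}+p/n$.
\end{corollary}
This is smaller than the parametric estimation rate $(p/n)^{1/2}$ by the factor in \eqref{rate}.

\subsection{The phase transition for bounded counts}
For the converse results we specialize the design.
\begin{itemize}
\item[(B)] The coordinates of $w$ are iid from a fixed bounded law with third and fourth cumulants $\kappa_3\ne0$ and $\kappa_4$. The direction $\omega$ is uniform on the sphere and independent of the covariates and errors.
\end{itemize}
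Standardized Bernoulli$(q)$ covariates with $q\neq1/2$ are an example.

Let $y$ have $K\ge3$ categories with fixed cutpoints $c_1<\dots<c_{K-1}$ on the scale \eqref{std}. The limit is expressed through the ordinal probit model with $S\sim N(0,1)$, linear predictor $\eta=\rho S/\tau$ and thresholds $\chi_k=c_k/\tau$. In that model, let $\psi_k$ be the score for $\chi_k$, let $\psi=-\sum_k\psi_k$ be the score for $\eta$, and let $\mathcal I=\E\psi^2$. Let $\mathcal P$ be the $L^2$ projection on the span of $\psi$, $S\psi$ and $\sum_kc_k\psi_k$. With $H_2(t)=t^2-1$ and $H_3(t)=t^3-3t$, define
\[
A_r=\E\Big[H_2(S)\,\psi\,(1-\mathcal P)\sum_kH_r(c_k)\psi_k\Big],\qquad r=2,3,
\]
and, for $N\sim N(0,1)$,
\begin{equation}\label{xi}
\Xi=\frac{\sqrt3\,|\kappa_3|}{2\tau\sqrt{\mathcal I}}\ \Big|\frac{\sqrt{15}}{6}\kappa_3\rho^3A_2N+\frac18\kappa_4\rho^4A_3\Big| .
\end{equation}

\begin{theorem}\label{thm-crit}
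Suppose (A1) and (B) hold, $y$ is as above, and Algorithm~\ref{alg} uses $F=\Phi$ and $\iota_n=1$.
\begin{enumerate}
\item[(a)] If $n/p^3\to\lambda\in[0,\infty)$, then $D_n$ converges in distribution to $2\Phi(\sqrt\lambda\,\Xi/2)-1$.
\item[(b)] If $n/p^3\to\infty$ and $A_2\ne0$, then $D_n\to1$ in probability.
\item[(c)] For each $\rho$ and $K\ge4$, $A_2\ne0$ for Lebesgue-almost every choice of cutpoints.
\end{enumerate}
\end{theorem}
For such cutpoints, the sampler matches the oracle if and only if $p^3/n\to\infty$, with no logarithmic gap. The limit in (a) is random because the skewness of $z$ varies with $\omega$. Four categories are needed in (c), since any two pairs of cutpoints are affinely equivalent.

\subsection{A barrier for all marginal scores}
One might hope to lower the threshold with a better prior or a better $F$. For continuous data this is impossible. A \emph{marginal score rule} draws numbers $T_1,\dots,T_n$ independently of the data and of $\omega$, and assigns the cell $\{T_k\}$ to the observation whose response has rank $k$. The scores may depend on $n$, $\rho$ and the population law of $x$. This class includes the point version of Algorithm~\ref{alg} with the population prior predictive distribution of any prior.
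\begin{theorem}\label{thm-conv}
Suppose (A1) and (B) hold, $G$ is strictly increasing, and $n/p^3\to\infty$. Then $D_n\to1$ in probability for every sequence of marginal score rules.
\end{theorem}

\subsection{Refitting below the threshold}
The barrier comes from ignoring the pairing of $x$ and $y$, and a vanishing fraction of the pairs is enough to remove it. Take disjoint blocks of observations $J_0,\dots,J_r$, each of size $m=\lfloor n/\sqrt p\rfloor$. Draw $\beta^{(0)}$ by Algorithm~\ref{alg} on $J_0$ with $F=\Phi$. For $k=1,\dots,r$, draw $\beta^{(k)}$ by Algorithm~\ref{alg} with
\[
F^{(k)}(t)=m^{-1}\sum_{i\in J_k}\Phi(t-x_i'\beta^{(k-1)}),
\]
using the block $J_k$ when $k<r$ and all $n$ observations when $k=r$.
\begin{theorem}\label{thm-refit}
Suppose (A1)--(A3) hold, $\omega\in\Omega_n$ and $p\le n^{2/5}$. With $r=\lceil1/a\rceil$, the posterior in the last round satisfies $D_n\prec p^{-1/4}$.
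\end{theorem}

\section{Conclusion}\label{sec-con}
Under (A1)--(A3) and for most directions, a transformation learned from marginal distributions gives the oracle posterior for the coefficient direction once $p$ exceeds $n^{1/3}$ by a polylogarithmic factor. With skewed independent covariates the threshold is sharp. It follows that fixed-dimensional asymptotics can give a misleading picture of these samplers, and that collecting more observations with the same covariates can move them further from the oracle.

The results assume a correct latent model, $p<n$, and a second stage with a free intercept and scale. They cover most directions, but not necessarily sparse ones, and they match the length of $\beta$ only up to the factor $1+h_1$. Sparse priors, $p\ge n$ and nonlinear latent models are not treated here.

\appendix
\section{Proofs and technical details}\label{sec-proofs}
We take $x=w$ and use the scale \eqref{std}, so the true parameter is $\vt_0=(\beta_0,0,s_0)$ with $\beta_0=\rho\omega/\tau$ and $s_0=1/\tau$. Put $L=\log n$ and $w^\perp=w-S\omega$, and let $W$ have rows $w_i'$. The constants $c,C$ may change from line to line, and \emph{negligible} means $O(n^{-k})$ for every $k$. Bounds on random quantities hold with probability tending to one. By (A2), $w$ is sub-Gaussian, and $\|W\|\le2\sqrt n$, $\max_i\|w_i\|^2\le2p$ and $\max_i(|S_i|+|z_i|)\le C\sqrt L$. We use three existing results.
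\begin{itemize}
\item[(F1)] (Vershynin, 2018, Theorem 4.6.1.) If $X_1,\dots,X_k\in\R^d$ are iid and sub-Gaussian with second moment matrix $\Sigma\succeq c$, then $\|\sum_iX_iX_i'-k\Sigma\|\le C\{\sqrt{k(d+t)}+d+t\}$ with probability at least $1-2e^{-t}$.
\item[(F2)] (Bakry--\'Emery criterion; see Bobkov and Ledoux, 2000.) If $\pi\propto e^{-U}$ on a convex set and $\nabla^2U\succeq\kappa>0$, then $\mathrm{KL}(\nu,\pi)\le(2\kappa)^{-1}\E_\nu\|\nabla\log(d\nu/d\pi)\|^2$. Every 1-Lipschitz function is sub-Gaussian under $\pi$ with variance proxy $1/\kappa$.
\item[(F3)] (Khorunzhy et al., 1996.) If $X$ is centered, $|X|\le C$, and $X$ has cumulants $\kappa_r$, then $\E Xu(X)=\sum_{r=1}^q\kappa_{r+1}\E u^{(r)}(X)/r!+O(\sup_{[-C,C]}|u^{(q+1)}|)$.
\end{itemize}

\subsection{Typical projections}
Let $F_\omega$ be the distribution function of $S$ and $M_\omega(b)=\E[w^\perp\I\{S\le b\}]$. Let $k_t(b)=\tau^{-1}\phi\{(t-\rho b)/\tau\}$, so that $z$ has density $f(t)=\E k_t(S)$. Let $\gamma_t$ be the $N(\rho t,\tau^2)$ density, and note that $k_t(b)\phi(b)=\phi(t)\gamma_t(b)$.

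\begin{lemma}\label{lem-proj}
Under (A1) and (A2), there are sets $\Omega_n$ of measure tending to one on which
\begin{equation}\label{omega}
\int_{-L}^L\{p^2(F_\omega-\Phi)^2+p\|M_\omega\|^2\}\phi^{-2}\le L^C .
\end{equation}
For $\omega\in\Omega_n$, $|t|\le L^{3/4}$ and Lipschitz $u$ supported in $[-L,L]$,
\begin{align}
|f^{(r)}(t)-\phi^{(r)}(t)|&\le L^C\phi(t)/p,\qquad r=0,\dots,3,\label{dens}\\
\|\E\{w^\perp u(S)\mid z=t\}\|^2&\le\frac{L^C}{p}\int(u^2+u'^2)\gamma_t .\label{hl}
\end{align}
These bounds are uniform over $\rho$ in compact subsets of $(0,1)$.
\end{lemma}
\begin{proof}
Let $\bar w$ be an independent copy of $w$. Put $\xi=\|w\|^2/p-1$, define $\bar\xi$ likewise, and let $r=w'\bar w/p$. By (A2), all three are at most $\varrho=L^2/\sqrt p$ in absolute value outside an event of probability $Ce^{-cL^4}$. That event contributes $o\{\phi(2L)^2/p^2\}$ to the expectations below, and we ignore it.

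Condition (A2) also gives $\Var(w'Qw)\le C\|Q\|_F^2$. As in Eldan (2013), the matrix $Q_j=\E(w_jww')$ then satisfies $\|Q_j\|_F^2=\Cov(w_j,w'Q_jw)\le C\|Q_j\|_F$. This and Bessel's inequality give
\begin{equation}\label{two}
\E r^3=p^{-3}\sum_j\|Q_j\|_F^2\le\frac{C}{p^2},\qquad
\E\{r\,u(\xi)u(\bar\xi)\}=\frac{\|\E wu(\xi)\|^2}{p}\le\frac{\E u(\xi)^2}{p}.
\end{equation}
Fix $|t|\le2L$ and remove the leading Hermite terms from an indicator:
\[
J_2(x)=\I\{x\le t\}-\Phi(t)+\phi(t)x,\qquad J_3(x)=J_2(x)+t\phi(t)(x^2-1)/2 .
\]
Let $Y\in\R^p$ have iid $N(0,1/p)$ entries. Given $w$ and $\bar w$, the pair $(Y'w,Y'\bar w)$ is Gaussian with variances $1+\xi$, $1+\bar\xi$ and covariance $r$. For $q=2,3$, let $\Gamma_q=\E_Y\{J_q(Y'w)J_q(Y'\bar w)\}$, and let $j_k(\xi)$ be the $k$th derivative at zero of $x\mapsto\E J_q(x+\sqrt{1+\xi}\,N)$.

Differentiating a bivariate Gaussian density in its covariance is the same as differentiating once in each argument. Hence $\partial_r^k\Gamma_q=j_k(\xi)j_k(\bar\xi)$ at $r=0$. For $k\ge3$, $\partial_r^k\Gamma_q$ is a partial derivative of that density at $(t,t)$, and it is $O\{L^C\phi(t)^2\}$ because $\varrho L^2\to0$. Therefore
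\[
\Gamma_q=\sum_{k=0}^q\frac{r^k}{k!}j_k(\xi)j_k(\bar\xi)+O\{L^C\phi(t)^2\varrho^{q+1}\}.
\]
By construction $j_k(0)=0$ for $k<q$, and $j_k'=j_{k+2}/2$ by the heat equation. In units of $L^C\phi(t)$, we thus have $j_k=O(\varrho)$ for $k<q$, $j_q=j_q(0)+O(\varrho)$, and $j_0=O(\varrho^2)$ when $q=3$. In $\E\Gamma_3$ and $\E(r\Gamma_2)$, the term linear in $r$ and the leading part of the cubic term are bounded by \eqref{two}. Everything else is of order $\varrho^4$. It follows that
\[
\E_Y\{\E_wJ_3(Y'w)\}^2=\E\Gamma_3\le\frac{L^C\phi(t)^2}{p^2},\qquad
\E_Y\|\E_wwJ_2(Y'w)\|^2=p\,\E(r\Gamma_2)\le\frac{L^C\phi(t)^2}{p}.
\]
Put $\omega=Y/\|Y\|$. The event $|\|Y\|^2-1|\le2/\sqrt p$ is independent of $\omega$ and has probability at least $1/2$. On it, for $t=\|Y\|b$ with $|b|\le L$, we have $\phi(t)\asymp\phi(b)$ and
\[
F_\omega(b)-\Phi(b)=\E_wJ_3(Y'w)+O\{L^C\phi(t)/p\}.
\]
Also $M_\omega(b)$ is the component of $\E_wwJ_2(Y'w)$ orthogonal to $\omega$. Integration in $t$ and Markov's inequality give \eqref{omega}.

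Finally, integration by parts gives $f(t)-\phi(t)=-\int k_t'(F_\omega-\Phi)$ and $\E\{w^\perp u(S)k_t(S)\}=-\int(uk_t)'M_\omega$. On $[-L,L]$, derivatives of $k_t$ are at most $L^Ck_t$, and the rest of the line contributes $O(e^{-cL^2})$. The Cauchy--Schwarz inequality and \eqref{omega} yield \eqref{dens} and \eqref{hl}.
\end{proof}

\subsection{Perturbing the cells}
For $u,v\in[0,1]$ let $d(u,v)=|\sqrt u-\sqrt v|+|\sqrt{1-u}-\sqrt{1-v}|$. Two intervals are \emph{$\delta$-close} if both meet $[-L,L]$ and their corresponding endpoints satisfy $d\{\Phi(e),\Phi(\tilde e)\}\le\delta$. For $n^{-1/2}\le\delta\le1$, define
\[
\Delta(t)=\frac{\delta}{\max\{\delta,\Phi(-|t|)^{1/2}\}},\qquad V(I,b)=\E\{\Delta(z)\mid z\in I,\ S=b\}.
\]
Then $\delta\le V\le1$ and $\int\Delta^2\phi\le CL\delta^2$.

\begin{lemma}\label{lem-cell}
Let $I$ and $\tilde I$ meet $[-L,L]$ and let $s\in[s_0/2,2s_0]$. The derivatives of $\ell_I$ of orders one to three are at most $(L+|\eta|)^C$ in absolute value. If $|b|\le L$ and $|\eta-\rho b/\tau|+|s-s_0|\le L^{-2}$, the first and second derivatives of $\ell_{\tilde I}-\ell_I$ are at most
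\begin{enumerate}
\item[(a)] $L^C\delta'$, if corresponding endpoints are equal or differ by at most $\delta'\le1$;
\item[(b)] $L^CV(I,b)$, if the intervals are $\delta$-close.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nu=N(\eta/s,s^{-2})$ have density $\dot\nu$, and let $\nu_I$ be its conditional law on $I$. Each derivative of $\ell_I$ is a polynomial, the same for every $I$, in $\eta$, $s$, $1/s$ and the moments of $\nu_I$. This gives the first claim.

The $u$-quantile $x$ of a standard normal restricted to $[A,B]$ solves $\Phi(x)=(1-u)\Phi(A)+u\Phi(B)$. Its derivatives in $A$ and $B$ are nonnegative, and their sum is at most one because $\phi\circ\Phi^{-1}$ is concave. So quantiles move by no more than endpoints, which proves (a).

For (b), clip both intervals to $[-CL,CL]$ with $C$ large. This preserves closeness and changes the moments negligibly. On this range, $\log\dot\nu$ and $\log\Delta$ are $CL$-Lipschitz, and $\dot\nu$ is within a constant factor of the $N(\rho b,\tau^2)$ density. It therefore suffices to bound the differences of moments by $L^C\int\Delta\,d\nu_I$.

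Corresponding endpoints satisfy $|\tilde e-e|\le CL\Delta(e)$. This is trivial if $\Delta(e)\ge1/4$. Otherwise the normal tail probability at $e$ changes by a factor $1+O\{\Delta(e)\}$, and the hazard is bounded below. Also, $\Delta$ stays within a factor two of $\Delta(e)$ between $e$ and $\tilde e$. If $I$ has length at most $1/L$, then $\Delta$ varies by a bounded factor on $I$, and the quantile bound finishes the proof.

Suppose $I$ is longer. The total variation distance between $\nu_I$ and $\nu_{\tilde I}$ is at most $\min\{1,\nu(I\triangle\tilde I)/\nu(I)\}$. Consider the contribution of the upper endpoint $e$; the lower one is symmetric. Integrating over $[e-1/L,e]$ gives
\begin{equation}\label{edge}
\Delta(e)\dot\nu(e)/\nu(I)\le CL\textstyle\int\Delta\,d\nu_I .
\end{equation}
If $\Delta(e)\le L^{-2}$, the segment between $e$ and $\tilde e$ has mass at most $CL\Delta(e)\dot\nu(e)$, and \eqref{edge} applies. If $\Delta(e)>L^{-2}$ and $\tilde e<e$, the segment has $\nu_I$-mass at most $2L^2\int\Delta\,d\nu_I$. If $\Delta(e)>L^{-2}$ and $\tilde e>e$, the contribution is at most $\min\{\nu(-\infty,e),\nu(e,\infty)\}/\nu(I)\le C\dot\nu(e)/\nu(I)$, and \eqref{edge} applies again.
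\end{proof}

The next lemma is the main step. Its gain over a direct perturbation bound is the factor $p^{-1/2}$ in the first term of \eqref{stab}.
\begin{lemma}\label{lem-stab}
Suppose (A1)--(A3) hold, $\omega\in\Omega_n$, and each $\tilde I_i$ is $\delta$-close to $I_i$, where $n^{-1/2}\le\delta\le n^{-c}$. Then a draw from $\Pi(\cdot\mid\tilde I)$ satisfies $\|\vt-\vt_0\|\prec\delta+\sqrt{p/n}$.

Suppose also that the endpoints of $\tilde I_i$ are within $\delta'$ of those of intervals $I_i^*$. Assume the $I_i^*$ are $\delta$-close to the $I_i$ and are functions of $z_1,\dots,z_n$, the covariates in a fixed set $J$ of $m$ observations, and independent randomness. Then there is a map $\mathcal T\vt=((1+h_1)\beta,\mu+h_2,s+h_3)$ with $\|h\|\prec\delta$ such that
\begin{equation}\label{stab}
\mathrm{TV}\{\Pi(\mathcal T\,\cdot\mid\tilde I),\ \Pi(\cdot\mid I)\}\prec\delta\big(\sqrt{n/p}+\sqrt p+m/\sqrt n\big)+\sqrt n\,\delta' .
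\end{equation}
Since $\mathcal T$ preserves directions, $D_n$ obeys the same bound.
\end{lemma}
\begin{proof}
Let $\ell$ and $\tilde\ell$ be the two log-likelihoods, $\eta_i=\mu+w_i'\beta$, $\eta_i^0=w_i'\beta_0$ and $V_i=V(I_i,S_i)$. Jensen's inequality and \eqref{dens} give $\E V_i^2\le CL\delta^2$.

\emph{Step 1: curvature.} Let $P=\Phi(B)-\Phi(A)$, and let $\bar x$ be the mean of a standard normal restricted to $[A,B]$. The negative Hessian form of $\log P$ in the direction $(u,v)$ is
\[
\frac{\phi(A)(\bar x-A)}{P}u^2+\frac{\phi(B)(B-\bar x)}{P}v^2+\frac{\phi(A)\phi(B)}{P^2}(u-v)^2 .
\]
The first coefficient is bounded below when $A$ is bounded, uniformly in $B$, and symmetrically for the second. Thus $\ell$ and $\tilde\ell$ are concave. A cell with a bounded endpoint $e$ and bounded $\eta_i$ contributes at least $c(\dot\mu+w_i'\dot\beta-e\dot s)^2$ in the direction $(\dot\beta,\dot\mu,\dot s)$. The same holds for point cells.

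By (A3), there are bounded cutpoints $t_1<t_2$ with $t_2-t_1\ge c$. Let $e_i$ be the right endpoint of $I_i$ if $z_i<t_1$, and the left endpoint otherwise. Then $|e_i|\le|z_i|+C$. Also $e_i\le t_1$ when $z_i<t_1$ and $e_i\ge t_2$ when $z_i>t_2$, so $\E\Var(e_i\mid w_i)\ge c$. Hence the iid sub-Gaussian vectors $(w_i,1,-e_i)$ have second moment matrix $\succeq c$. By (F1) and a union bound over subsets, there is $\kappa>0$ such that their Gram matrix remains $\succeq cn$ after any $\kappa n$ of them are deleted.

For $\|\vt-\vt_0\|\le1/L$ and a large constant $M$, at most $\kappa n$ indices have $|e_i|+|\eta_i|>M$. For the others, the corresponding endpoint of $\tilde I_i$ is $e_i+o(1)$. Therefore
\begin{equation}\label{curv}
\nabla^2\ell\preceq-cn\quad\mbox{and}\quad\nabla^2\tilde\ell\preceq-cn\qquad\mbox{for }\|\vt-\vt_0\|\le1/L .
\end{equation}

\emph{Step 2: localization.} The score satisfies $\|\nabla\ell(\vt_0)\|=O_P(\sqrt{np})$, and Lemma~\ref{lem-cell} gives $\|\nabla(\tilde\ell-\ell)(\vt_0)\|\prec n\delta$. Let $\mathcal B$ be the ball about $\vt_0$ of radius $\eps=L\sqrt{p/n}+L^{C_1}\delta$, with $C_1$ so large that both gradients are $o_P(n\eps)$. By \eqref{curv} and concavity, $\ell(\vt)\le\ell(\vt_0)-cn\eps\|\vt-\vt_0\|$ when $\|\vt-\vt_0\|\ge\eps/2$. For such $\vt$, moving halfway to $\vt_0$ increases $\ell$ by at least $cn\eps^2$. A change of variables bounds the posterior mass of that region by $2^{p+2}e^{-cn\eps^2}$, which is negligible. The same argument applies to $\tilde\ell$ and proves the first claim.

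Let $\mathcal E$ be the three-dimensional space spanned by $\omega$ and the $\mu$ and $s$ axes. Maximize $k\mapsto\tilde\ell(\vt_0+k)-k'\nabla\ell(\vt_0)$ over $\mathcal E$, and write the maximizer as $(h_1\beta_0,h_2,h_3)$. By \eqref{curv}, $\|h\|\prec\delta$ and $\|h\|=o_P(\eps)$. Moreover,
\begin{equation}\label{match}
\nabla\tilde\ell(\mathcal T\vt_0)-\nabla\ell(\vt_0)\perp\mathcal E .
\end{equation}
Put $\Lambda=\tilde\ell\circ\mathcal T-\ell$. Both measures in \eqref{stab} give negligible mass to $\mathcal B^c$. By (F2) and Pinsker's inequality, it suffices to bound $n^{-1/2}\|\nabla\Lambda\|$ in mean square under the oracle posterior restricted to $\mathcal B$.

\emph{Step 3: the gradient of $\Lambda$ is nearly constant.} Let $\mathcal B'=\{\vt\in\mathcal B:\max_i|\eta_i-\eta_i^0|\le L\eps\}$. We use a leave-one-out argument to show that $\mathcal B\setminus\mathcal B'$ has negligible oracle mass. Let $\Pi_{-i}$ be the oracle posterior on $\mathcal B$ without observation $i$, and let $R_i(\vt)$ be the likelihood ratio of that observation relative to $\vt_0$. Since $\E\{R_i(\vt)\mid w_i\}=1$ and $w_i$ is sub-Gaussian and independent of $\Pi_{-i}$,
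\[
\E\int\I\{|\eta_i-\eta_i^0|>L\eps\}(1+R_i)\,d\Pi_{-i}\le Ce^{-cL^2}.
\]
Where $|\eta_i-\eta_i^0|\le L\eps$, Lemma~\ref{lem-cell} gives $R_i\ge1/2$. Markov's inequality and a union bound show that $\int R_i\,d\Pi_{-i}\ge1/4$ for all $i$ and that $\mathcal B\setminus\mathcal B'$ has negligible mass. As $\|\nabla\Lambda\|\le n^C$ on $\mathcal B$, this set may be ignored.

The $i$th summand of $\Lambda$ is a function of $(w_i'\beta,\mu,s)$. On the convex set $\mathcal B'$, its second derivatives are at most $L^CV_i$, by Lemma~\ref{lem-cell} and $\|h\|\prec\delta\le V_i$. Hence
\begin{equation}\label{flat}
\sup_{\mathcal B'}\|\nabla\Lambda(\vt)-\nabla\Lambda(\vt_0)\|\prec\sqrt n\,\eps\Big(\sum_iV_i^2\Big)^{1/2}\prec n\delta\eps .
\end{equation}

\emph{Step 4: the gradient at $\vt_0$.} By \eqref{match}, the $\mathcal E$-component of $\nabla\Lambda(\vt_0)$ has norm $|h_1\omega'\nabla_\beta\ell(\vt_0)|\prec\delta\sqrt n$. By Taylor's theorem and Lemma~\ref{lem-cell}, the remaining component is
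\begin{equation}\label{perp}
\sum_iw_i^\perp\Big\{\partial_\eta(\ell_{I_i^*}-\ell_{I_i})+h_1(\partial_\eta+\eta_i^0\partial^2_\eta)\ell_{I_i}+h_2\partial_\eta^2\ell_{I_i}+h_3\partial_\eta\partial_s\ell_{I_i}\Big\}(\eta_i^0,s_0),
\end{equation}
up to an error $\prec n\delta^2+n\delta'$.

Let $\mathcal F$ be generated by $z_1,\dots,z_n$ and the other inputs of the $I_i^*$. Apart from the scalars $h_r/\delta\prec1$, each of the four sums in \eqref{perp} has the form $\sum_iw_i^\perp u_i(S_i)$. Here the functions $u_i$ are $\mathcal F$-measurable and satisfy $|u_i|+|u_i'|\le L^CV(I_i,\cdot)$ on $[-L,L]$. Multiplying by a Lipschitz cutoff, we may assume they vanish outside $[-L,L]$.

Given $\mathcal F$, the $w_i$ with $i\notin J$ are independent and follow the law of $w$ given $z=z_i$. By \eqref{hl}, the conditional mean of their contribution has norm at most
\[
L^Cp^{-1/2}\sum_i\Big\{\int V(I_i,b)^2\gamma_{z_i}(b)\,db\Big\}^{1/2}\prec n\delta/\sqrt p .
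\]
The last step uses $f\le2\phi$ on $[-L^{3/4},L^{3/4}]$ and Jensen's inequality in the model with Gaussian $S$. The trace of the conditional covariance has expectation at most $nL^C\E(\|w_i\|^2V_i^2)\le L^Cnp\delta^2$. By (F1), the terms in $J$ contribute $\prec\sqrt{m+p}\sqrt m\,\delta$. Altogether,
\[
\|\nabla\Lambda(\vt_0)\|\prec\delta(n/\sqrt p+\sqrt{np}+m)+n\delta^2+n\delta' .
\]
If $\delta>\sqrt{p/n}$, then \eqref{stab} is trivial. Otherwise $\eps\prec\sqrt{p/n}$, and this bound and \eqref{flat} give \eqref{stab}.
\end{proof}

\subsection{Upper bounds}
\begin{proof}(Theorem~\ref{thm-main})
Let $F_n$ be the empirical distribution function of the $z_i$. Bernstein's inequality at $n$ equally spaced quantiles, together with monotonicity, gives $\sup_td\{F_n(t),F_Z(t)\}\prec n^{-1/2}$. A sum of $k$ Dirichlet weights is a ratio of gamma variables, and the same inequality shows that it is within $\prec n^{-1/2}$ of $k/n$ in $d$, uniformly in $k$. All weights exceed $n^{-3}$. By \eqref{dens} and data processing for the Hellinger distance, $\sup_td\{F_Z(t),\Phi(t)\}\prec1/p$.

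For $F=\Phi$, the cells are therefore $\delta$-close with $\delta\prec n^{-1/2}+p^{-1}$. The variants in Section~\ref{sec-marg} change $d$ by $\prec n^{-1/2}$. Lemma~\ref{lem-stab} with $m=0$ and $\delta'=0$ gives
\[
D_n\prec p^{-1/2}+\sqrt{p/n}+\sqrt{n/p^3}.
\]
The first term is the geometric mean of the other two, so \eqref{rate} follows.

For \eqref{kw}, let $\hat\Sigma=n^{-1}\sum_iX_iX_i'$ with $X_i=(1,w_i)$, and let $\hat\Sigma_{-i}$ omit the $i$th term. Then $nh_{ii}=q_i/(1+q_i/n)$, where $q_i=X_i'\hat\Sigma_{-i}^{-1}X_i$. By (F1), $\hat\Sigma_{-i}^{-1}$ differs from the identity by $\prec\sqrt{p/n}$ in operator norm. Apply (A2) to this difference, with $\xi_i=\|w_i\|^2/p-1$, to obtain $q_i-\mathrm{tr}\,\hat\Sigma^{-1}-p\xi_i\prec p/\sqrt n$ uniformly in $i$.

Divide the variances $1+nh_{ii}$ by their $\alpha^x$-weighted mean, which only rescales the cells. They become $1+\tilde\xi_i$, with $\sum_i\alpha_i^x\tilde\xi_i=0$ and $\tilde\xi_i-\xi_i\prec n^{-1/2}+p^{-3/2}$. Hence $\sum_i\alpha_i^x\tilde\xi_i^2-\varsigma^2\prec(np)^{-1/2}+p^{-2}$, where $\varsigma^2=\E\xi_i^2=O(1/p)$ is deterministic. Expanding $\Phi\{t/(1+\tilde\xi_i)^{1/2}\}$ to second order gives
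\[
F^{-1}\{\Phi(t)\}-t-\varsigma^2H_3(t)/8\prec p^{-3/2}+(np)^{-1/2},\qquad|t|\le L .
\]
Let $I_i^*$ be obtained from the cells for $F=\Phi$ by applying $t\mapsto t+\varsigma^2H_3(t)/8$ to their finite endpoints. Lemma~\ref{lem-stab} applies with $\delta$ of the same order as before and $\sqrt n\,\delta'\prec\sqrt{n/p^3}+p^{-1/2}$.
\end{proof}

\begin{proof}(Corollary~\ref{cor-pred})
Use the notation of Lemma~\ref{lem-stab}, where now $\eps\prec\sqrt{p/n}$. The new covariate $w$ is independent of both posteriors, so $|w'(\beta-\beta_0)|\le L\eps$ outside sets of negligible mass. There, $\Phi(sc-\mu-w'\beta)$ is within $\prec\eps$ of its value at $\vt_0$, uniformly in $c$. Exchanging the two measures in \eqref{stab} therefore costs $\eps$ times the bound \eqref{rate}, which is $\prec1/p+p/n$. Removing $\mathcal T$ costs $\prec\delta$.

The proof of Theorem~\ref{thm-main} shows that every sampled cutpoint satisfies $|\Phi(\tilde c_j)-\Phi(c_j)|\le2\delta$. Since $s_0>1$, we have $s\phi(st-\eta)\le Ce^{C\eta^2}\phi(t)$, and here $\eta=O_P(1)$. So replacing $\tilde c_j$ by $c_j$ costs $\prec\delta$. Finally, $\delta\prec1/p+p/n$.
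\end{proof}

\begin{proof}(Theorem~\ref{thm-refit})
Note that $m\ge n^{4/5}/2$ and $p^2\le2m$, so Lemma~\ref{lem-stab} applies to each block. It gives $e_0:=\|\beta^{(0)}-\beta_0\|\prec1/p+\sqrt{p/m}$.

Suppose $e=\|\beta^{(k-1)}-\beta_0\|\prec p^{-1/2}$. After rescaling, $F^{(k)}$ is an average of $m$ conditionally iid distribution functions. Their mean $\bar F$ is the law of $\rho_1S+v'w+\tau_1\epsilon$, where $v\perp\omega$, $\rho_1^2+\|v\|^2+\tau_1^2=1$ and $\|v\|+|\rho_1-\rho|\le Ce$. As before, $\sup_td\{F^{(k)}(t),\bar F(t)\}\prec m^{-1/2}$.

Let $k_t^1$ and $f_1$ denote $k_t$ and $f$ with $\rho_1$ in place of $\rho$. For $|t|\le L^{3/4}$, $|S|\le L$ and $|v'w|\le L\|v\|$, the conditional density given $w$ of this variable is
\[
k_t^1(S)\Big\{1+\frac{(t-\rho_1S)\,v'w}{1-\rho_1^2}+O(L^Ce^2)\Big\}.
\]
By \eqref{hl}, the density of $\bar F$ is $f_1(t)+O\{L^C\phi(t)e/\sqrt p\}$. Next, $f_1-f=-\int(k_t^1-k_t)'(F_\omega-\Phi)=O\{L^C\phi(t)e/p\}$ by \eqref{omega}.

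Hence sampled and true endpoints satisfy $d\{F_Z(\tilde c),F_Z(c)\}\prec m^{-1/2}+e/\sqrt p$. The same holds with $\Phi$ in place of $F_Z$, because $f\asymp\phi$ outside a set of negligible mass. So the cells in round $k$ are $\delta_k$-close, and Lemma~\ref{lem-stab} gives
\[
\delta_k\prec m^{-1/2}+e_{k-1}/\sqrt p,\qquad e_k\prec\delta_k+\sqrt{p/m}.
\]
By induction $\delta_r\prec m^{-1/2}+p^{-1-r/2}\prec m^{-1/2}$. The last cells depend on the covariates of $(r+1)m$ observations only, so \eqref{stab} gives $D_n\prec m^{-1/2}(\sqrt{n/p}+\sqrt p+m/\sqrt n)\prec p^{-1/4}$.
\end{proof}

\subsection{The critical limit and the converse}
Under (B), write $\omega$ as a normalized Gaussian vector. Then $\|\omega\|_\infty\prec p^{-1/2}$, $\sum_j\omega_j^5\prec p^{-2}$, $p\sum_j\omega_j^4\to3$ in probability, and
\[
N_n=p\sum_j\omega_j^3/\sqrt{15}\ \Rightarrow\ N(0,1).
\]
Write the component of $(\omega_j^2)_{j\le p}$ orthogonal to $\omega$ as $\varkappa v$, with $\|v\|=1$ and $\varkappa=\{1+o_P(1)\}\sqrt{3/p}$. The bias of the sampler lies along $v$.

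\begin{proof}(Theorem~\ref{thm-crit})
For (a) and (b), Theorem~\ref{thm-main} lets us assume $p\le n^{2/5}$. We use the notation of Lemma~\ref{lem-stab}, with $\delta\prec1/p$.

\emph{Step 1: the cutpoints.} The third and fourth cumulants of $z$ are $g_3=\kappa_3\rho^3\sum_j\omega_j^3$ and $g_4=\kappa_4\rho^4\sum_j\omega_j^4$. Expand its characteristic function on $[-L,L]$; beyond that range, the Gaussian factor is negligible. Fourier inversion gives $F_Z=\Phi-\phi(g_3H_2/6+g_4H_3/24)$ up to an error $\prec p^{-3/2}$. Since $\tilde F_Y-F_Y=O_P(n^{-1/2})$,
\begin{equation}\label{cf}
\tilde c_k-c_k=-g_3H_2(c_k)/6-g_4H_3(c_k)/24+o_P(1/p).
\end{equation}

\emph{Step 2: the gradient of $\Lambda$.} Let $2\mathcal B$ be the ball of radius $2\eps$ about $\vt_0$. On it, $\max_i|\eta_i-\eta_i^0|\le C\eps\sqrt p\le n^{-c}$. Lemma~\ref{lem-cell}(a) gives $\|\nabla^2\Lambda\|\prec n/p$ there, so $\nabla\Lambda$ varies by $\prec n\eps/p=o(np^{-3/2})$.

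Both likelihoods are restrictions of the ordinal probit likelihood with thresholds $\chi$. Passing from $\vt_0$ in the oracle model to $\mathcal T\vt_0$ in the other moves $(\|\beta\|,\chi)$ by
\[
q=\big(h_1\|\beta_0\|,\ \{s_0(\tilde c_k-c_k)+h_3c_k-h_2\}_k\big)+O(L^C/p^2).
\]
Let $\Psi=(S\psi,\psi_1,\dots,\psi_{K-1})$ be the score for these $K$ coordinates. Their observed information, divided by $n$, converges to the information in the model with Gaussian $S$. Linearizing \eqref{match} shows that $q'\Psi$ is asymptotically orthogonal to $\psi$, $S\psi$ and $\sum_kc_k\psi_k$, which are the scores spanned by $h$. Thus, in that model,
\begin{equation}\label{q}
q'\Psi=s_0(1-\mathcal P)\sum_k(\tilde c_k-c_k)\psi_k+o_P(1/p).
\end{equation}
By the conditional information identity and a variance bound, the component of $\nabla\Lambda(\vt_0)$ orthogonal to $\mathcal E$ is $-n\E(w^\perp\psi\Psi')q$, up to an error $\prec\sqrt{n/p}+n/p^2$.

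Each entry $u(S)$ of $\E(\psi\Psi\mid S)$ is a fixed smooth function with polynomially bounded derivatives. Applying (F3) to each coordinate of $w$ gives $\E\{w^\perp u(S)\}=\frac12\kappa_3\varkappa v\,\E u''(S)+O(L^C/p)$. Also $\E u''(S)\to\E\{H_2(N)u(N)\}$. Combining this with \eqref{cf} and \eqref{q},
\begin{equation}\label{grad}
\nabla\Lambda=np^{-3/2}\{\pm\sqrt{\mathcal I}\,\Xi_n\,v+o_P(1)\}\quad\mbox{uniformly on }2\mathcal B,
\end{equation}
where $\Xi_n$ is \eqref{xi} with $N_n$ in place of $N$. Replacing $v$ by $-v$ if needed, take the sign to be positive.

\emph{Step 3: a Gaussian limit along $v$.} For every unit vector $e$, (F3) gives
\[
\E\{(v'w)(e'w)u(S)\}=v'e\,\E u(S)+O(\|\omega\|_\infty),\qquad\E\{(v'w)u(S)\}=O(\|\omega\|_\infty).
\]
With a variance bound, this yields $\nabla^2\ell(\vt_0)v=-n\mathcal Iv+o_P(n)$. By the bounds on third derivatives and on $\nabla^2\Lambda$, the same holds for $\ell+r\Lambda$, uniformly on $2\mathcal B$ and in $r\in[0,1]$.

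Let $\Pi_r\propto e^{\ell+r\Lambda}$ on $\mathcal B$, and define
\[
U=v'\nabla(\ell+r\Lambda)/\sqrt{n\mathcal I},\qquad Z=\sqrt{n\mathcal I}\,\|\beta_0\|\,v'\beta/\omega'\beta .
\]
Translation by $tv/\sqrt{n\mathcal I}$ changes the log-density by $tU-t^2/2+o_P(1)$. It changes the mass of $\mathcal B$ negligibly, by the localization argument in Lemma~\ref{lem-stab}. Hence $\E_re^{tU}\to e^{t^2/2}$ for every $t$. Since $\nabla(U+Z)=o_P(\sqrt n)$, (F2) shows that $Z-\E_rZ$ is asymptotically standard normal under $\Pi_r$, with variance tending to one uniformly in $r$. Note that $Z$ depends only on the direction of $\beta$.

\emph{Step 4: conclusion.} Put $b_n=\sqrt{n/p^3}\,\Xi_n$. By \eqref{grad} and (F2), $\Var_r(\Lambda-b_nZ)=o_P(n/p^3)$. In case (a), $\Lambda$ and $Z$ are sub-Gaussian with scale $O_P(1)$. So $d\Pi_1/d\Pi_0$ is within $o_P(1)$ of $\exp\{b_n(Z-\E_0Z)-b_n^2/2\}$ in $L^1(\Pi_0)$. This is a function of the direction, and therefore $D_n=2\Phi(b_n/2)-1+o_P(1)$. In case (b), $1/\Xi_n=O_P(1)$ and
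\[
\E_1Z-\E_0Z=\int_0^1\Cov_r(Z,\Lambda)\,dr=b_n\{1+o_P(1)\}\to\infty .
\]
Chebyshev's inequality gives $D_n\to1$.

\emph{Step 5: proof of (c).} Take $K=4$ with cutpoints $(-t,0,t)$. Under $(S,\epsilon)\mapsto(-S,-\epsilon)$, the functions $\psi$ and $\sum_kH_2(c_k)\psi_k$ are odd, while $S\psi$ and $\sum_kc_k\psi_k$ are even. So only $\psi$ contributes to $\mathcal P$ in $A_2$. Let $\bar\epsilon_k(S)$ be the conditional mean of $\epsilon$ in the $k$th cell. Then
\[
-\E(\psi\psi_k\mid S)=\phi(\chi_k-\eta)\{\bar\epsilon_{k+1}(S)-\bar\epsilon_k(S)\}>0 .
\]
Multiplied by $\phi(S)/\mathcal I$, these weights define a probability law for $(S,k)$, and under that law $A_2=-\mathcal I\,\Cov(S^2,c_k^2)$.

For $t\ge1$, the factor in braces and its reciprocal are at most $C(1+|\chi_k-\eta|)$. As $t\to\infty$, it follows that $\E(S^2\mid c_k=\pm t)\to\infty$, while $\E(S^2\mid c_k=0)$ stays bounded. Hence $A_2\ne0$ for large $t$. For $K>4$, send the additional cutpoints to infinity with unit spacing; then $A_2$ converges to its value for $K=4$.

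By the Mills ratio expansion, the integrands defining $A_2$ extend holomorphically to a complex neighborhood of any cutpoint vector, with bounds polynomial in $S$. Thus $A_2$ is real-analytic and not identically zero on the connected set of ordered cutpoints, so its zero set is null.
\end{proof}

\begin{proof}(Theorem~\ref{thm-conv})
Let $t\in\R^n$ list the scores in the order of the observations. We may assume that the posterior is proper and, by affine invariance, that $t$ is centered with $\|t\|=\sqrt n$. Let $z_c$ be the centered latent vector, let $P$ project on the span of the centered covariates, and put
\[
\mathcal D=\min_\lambda\|P(t-\lambda z_c)\|.
\]

\emph{Step 1: it suffices that $\mathcal D\to\infty$.} Under the posterior for $t$, $s^2$ times the residual sum of squares is $\chi^2_{n+1}$, so $1/s=O_P(1)$. Given $s$, the centered fitted vector divided by $s$ is $N(Pt,s^{-2}P)$. The oracle has the same form with $z_c$ in place of $t$, and $\|Pz_c\|\asymp\sqrt n$. Let $e_1$ be the direction of $Pz_c$, and let $e_2$ be the direction of the component of $Pt$ orthogonal to $e_1$. Consider the absolute ratio of the $e_2$- and $e_1$-coordinates of the fitted vector, which depends only on the direction of $\beta$. It is $O_P(n^{-1/2})$ under the oracle and at least $\{\mathcal D-O_P(1)\}/(2\sqrt n)$ under the rule.

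\emph{Step 2: bounded $\mathcal D$ forces nearly correct scores.} Let $e\in\R^n$ be a unit vector determined by $\omega$, $z$ and the scores. Condition on these and on all columns of $W$ except the $j$th. The $w_{ij}$ are then independent. Outside an event of negligible probability, their densities relative to the original law lie in $[1/2,2]$, because $L\|\omega\|_\infty\to0$. So $(W'e)_j$ has conditional variance at least $1/2$ and bounded fourth central moment. The Paley--Zygmund inequality gives $|(W'e)_j|\ge c$ with conditional probability at least $c$.

Reveal the columns one at a time and apply Azuma's inequality. This gives $\|W'e\|\ge c\sqrt p$, except with probability $e^{-cp}$ and on a negligible event that does not depend on $e$. A union bound over a grid of mesh $1/n$ yields
\[
\|W'(t-\lambda z_c)\|\ge c\sqrt p\,\|t-\lambda z_c\|-C\qquad\mbox{for all }|\lambda|\le C .
\]
Fix $M$. On $\{\mathcal D\le M\}$, the minimizing $\lambda$ is bounded and $\|W'(t-\lambda z_c)\|\le CM\sqrt n$. Hence $\|t-\lambda z_c\|=O(\sqrt{n/p})$. Comparing norms gives $\|{\pm t}-z\|=O(\sqrt{n/p})$ for one of the two signs. The signs are treated identically, so take the positive one. Since $v'W'z$ and $v'W'z_c$ are $O_P(\sqrt n)$, we also have
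\begin{equation}\label{small}
v'W'(t-z)=O_P(\sqrt n)
\end{equation}
on this event.

\emph{Step 3: nearly correct scores cannot track the skewness.} Apply (F3) with $q=3$ to each $\E\{w_jk_u(S)\}$ and sum against $v$. The first-order terms cancel because $v\perp\omega$. Both $\sum_jv_j\omega_j^3$ and $\sum_j|v_j|\omega_j^4$ are $\prec p^{-3/2}$. With \eqref{dens}, this gives
\[
\E(v'w\mid z=u)=\tfrac12\kappa_3\rho^2\varkappa H_2(u)+O(L^Cp^{-3/2}),\qquad|u|\le L^{3/4}.
\]
Given $\omega$, $z$ and the scores, the rows of $W$ are independent. Thus, when $\|t-z\|=O(\sqrt{n/p})$,
\begin{equation}\label{big}
v'W'(t-z)=\tfrac12\kappa_3\rho^2\varkappa\sum_i(t_i-z_i)H_2(z_i)+o_P(np^{-3/2}).
\end{equation}
Let $\zeta_i=\Phi^{-1}\{F_Z(z_i)\}$. These variables are iid standard normal, are independent of $\omega$, and have the same ranks as the $z_i$. By \eqref{dens}, $\max_i|\zeta_i-z_i|\prec1/p$. So $H_3(\zeta_i)-H_3(z_i)=3(\zeta_i-z_i)H_2(z_i)+O(L^C/p^2)$. Moreover, $\E H_3(\zeta_i)=0$ and $\E\{H_3(z_i)\mid\omega\}=\sqrt{15}\kappa_3\rho^3N_n/p$. Therefore
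\[
\frac pn\sum_i(t_i-z_i)H_2(z_i)=\frac pn\sum_i(t_i-\zeta_i)H_2(\zeta_i)-\frac{\sqrt{15}}3\kappa_3\rho^3N_n+o_P(1).
\]
The first term on the right is independent of $\omega$, while $N_n$ is a function of $\omega$ with a continuous limit law. The right side is therefore bounded away from zero in probability. By \eqref{big}, $|v'W'(t-z)|$ is at least of order $np^{-3/2}$, which is of larger order than $\sqrt n$. In view of \eqref{small}, $\Pr(\mathcal D\le M)\to0$ for every $M$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Adamczak, R. (2015). A note on the Hanson--Wright inequality for random vectors with dependencies. \emph{Electron. Commun. Probab.}, 20.

Beasley, T. M., Erickson, S., and Allison, D. B. (2009). Rank-based inverse normal transformations are increasingly used, but are they merited? \emph{Behav. Genet.}, 39.

Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.

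Bickel, P. J. and Ritov, Y. (1997). Local asymptotic normality of ranks and covariates in transformation models. In \emph{Festschrift for Lucien Le Cam}. Springer.

Bobkov, S. G., Chistyakov, G. P., and G\"otze, F. (2020). Normal approximation for weighted sums under a second-order correlation condition. \emph{Ann. Probab.}, 48.

Bobkov, S. G. and Ledoux, M. (2000). From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.}, 10.

Cai, T. T. and Zhang, L. (2018). High-dimensional Gaussian copula regression: adaptive estimation and statistical inference. \emph{Statist. Sinica}, 28.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.}, 12.

Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23.

Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. \emph{Ann. Statist.}, 21.

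Hoff, P. and Basu, S. (2026). Extended rank regression for all ordinal data. arXiv:2607.25006.

Hu, X. (2026). The optimal rate in the averaged random-marginal central limit theorem for log-concave measures. arXiv:2608.01081.

Khorunzhy, A. M., Khoruzhenko, B. A., and Pastur, L. A. (1996). Asymptotic properties of large random matrices with independent entries. \emph{J. Math. Phys.}, 37.

Klaassen, C. A. J. and Wellner, J. A. (1997). Efficient estimation in the bivariate normal copula model: normal margins are least favourable. \emph{Bernoulli}, 3.

Klartag, B. and Sodin, S. (2012). Variations on the Berry--Esseen theorem. \emph{Theory Probab. Appl.}, 56.

Klein, N. and Smith, M. S. (2019). Implicit copulas from Bayesian regularized regression smoothers. \emph{Bayesian Anal.}, 14.

Kowal, D. R. and Canale, A. (2020). Simultaneous transformation and rounding (STAR) models for integer-valued data. \emph{Electron. J. Stat.}, 14.

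Kowal, D. R. and Wu, B. (2021). Semiparametric discrete data regression with Monte Carlo inference and prediction. arXiv:2110.12316.

Kowal, D. R. and Wu, B. (2023). Monte Carlo inference for semiparametric Bayesian regression. arXiv:2306.05498.

Li, C., Tian, Y., Zeng, D., and Shepherd, B. E. (2022). Asymptotic properties for cumulative probability models for continuous outcomes. arXiv:2206.14426.

Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Ann. Statist.}, 17.

McCaw, Z. R., Lane, J. M., Saxena, R., Redline, S., and Lin, X. (2020). Operating characteristics of the rank-based inverse normal transformation for quantitative trait analysis in genome-wide association studies. \emph{Biometrics}, 76.

Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 18.

Sawaya, K., Uematsu, Y., and Imaizumi, M. (2024). High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

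Steinberger, L. and Leeb, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. \emph{Bernoulli}, 24.

Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. \emph{Soviet Math. Dokl.}, 19.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\endgroup
\end{document}
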